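\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\title{On the Asymptotic Capacity of Type Modulation with Ligand Receptors and a Single Reporter Color}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Type modulation divides $n$ receiver bacteria, each with $N$ ligand receptors, into $m$ colonies that sense $m$ molecule types and report in $m$ fluorescent colors. We ask how much capacity is left when all colonies report in the same color, so that only the histogram of the $n$ bound-receptor counts is observed. We determine this capacity up to a factor $1+o(1)$, as an explicit function of $m$, in a high-resolution regime. For a fixed concentration range, the regime contains every $m\le n$ provided that $n/\sqrt N\to\infty$ and $\log n=o(N)$. The capacity then saturates in $m$ at an explicit constant times $\sqrt N\log^{3/2}(n/\sqrt N)$. Next, we optimize $m$ when the types share a fixed peak concentration and the average constraint is at least half of the peak. Let $L_d=\log(n/N^{1/(d+2)})$ and assume $1\ll L_d\ll N^{1/(d+1)}$. The optimum is asymptotic to an explicit constant times $N^{1/3}L_1^{4/3}$ without environment noise ($d=1$), and times $N^{1/4}L_2^{5/4}$ with it ($d=2$). Finally, we consider receptor blocking of fixed relative strength $\beta$, without noise or a shared budget. Under the same condition on $L_1$, the optimum is asymptotic to $\frac38(N/\beta)^{1/3}L_1^{4/3}$.
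\end{abstract}

\section{Introduction}
In bacterial molecular communication (MC), a transmitter sets the concentration of a signaling molecule, and a population of bacteria turns the occupancy of its ligand receptors into fluorescence. Aminian, Mirmohseni, Nasiri Kenari and Fekri \cite{source} compared two ways of using $n$ bacteria with $N$ receptors each; see also \cite{journal}. The Level Scenario (LS) uses one molecule type. It is a binomial channel, whose capacity grows only as $\frac12\log(nN)$ \cite{xie}. The Type Scenario (TS) uses $m$ molecule types and $m$ colonies, and gives $m$ parallel binomial channels. Their computations show that there is a best $m$ when the types share a concentration budget, and that capacity is lost when one type can block the receptors of another.

The channels of TS are parallel because each colony produces a fluorescent protein of its own color. Distinguishable colors are scarce, so it is natural to ask whether type modulation needs them. Suppose that all colonies use one color and live in one well-mixed population, which is read cell by cell as in a flow cytometer. The receiver then learns how many bacteria have each number of bound receptors, but not to which colony any of them belongs. We find the capacity of this receiver for large $n$ and $N$.

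The closest information-theoretic model is the noisy permutation channel of Makur \cite{makur}. For a fixed, strictly positive channel matrix, $n$ shuffled letters carry $\frac12(\mathrm{rank}-1+o(1))\log n$ nats. The converse is due to Tang and Polyanskiy \cite{tang}, and refined approximations are given in \cite{feng}. Bounds for a related channel with a growing alphabet appear in \cite{gerzon}. In those works the transmitter chooses the frequencies of given letters. Here it chooses $m$ letters from a continuum, and their frequencies are given. Moreover, the binomial kernel has rank $N+1$, but in our regime only a vanishing fraction of its singular directions can be used.

In statistics, recovering a distribution of success probabilities from $n$ binomial counts was studied in \cite{tian,vinayak}. The scale $\sqrt{N\log n}$, which also appears below, governs the Wasserstein error in \cite{vinayak}. For Gaussian mixtures observed on a long interval of length $T$, Zhang \cite{zhang} bounded the sup-norm metric entropy at accuracy $e^{-L}$ by $O(TL^{3/2})$. These results hold up to constant factors, and they do not describe mixtures of $m$ equal components. The optimal $m$ depends on both the leading constant and the dependence on $m$. To our knowledge, neither was known.

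This paper contributes the following.
\begin{itemize}
\item We give a closed formula for the single-color capacity, with relative error $o(1)$ under the resolution conditions \eqref{regime} (Theorem~\ref{main}). It covers the whole passage from one type to saturation, and the concentration range may vary with the other parameters.
\item For the converse, we cover binomial mixtures in likelihood ratio with the sharp leading constant. The key step bounds the minors of the channel by the probability that Brownian bridges do not meet (Theorem~\ref{upper}). The matching input perturbs a lattice of concentration levels (Theorem~\ref{lower}).
\item Under the shared budget of \cite{source}, with an average constraint of at least half the peak, we find the optimal number of types and the resulting capacity, with and without noise. This requires the growth conditions \eqref{growth} (Theorem~\ref{budget}).
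\item For the noiseless blocking model of \cite{source}, under the same kind of growth condition, we find the capacity optimized over $m$ (Theorem~\ref{blocking}). It is approached by concentration levels that follow the Marchenko--Pastur law.
\end{itemize}

Information is measured in nats, and $a\sim b$ means $a/b\to1$. Section~\ref{sec:model} describes the model and states the capacity formula. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:types} optimizes the number of types, and Section~\ref{sec:block} treats blocking. The proofs are in the appendices.

\section{System Model}\label{sec:model}
As in \cite{source}, there is no attenuation and no intersymbol interference, and the receptors are independent given the concentrations.

\textbf{Type Scenario (TS)}: The receiver has $m\le n$ colonies of $\lfloor n/m\rfloor$ bacteria each, and leftover bacteria are discarded. If type $i$ is sent at concentration $X_i$, a receptor of colony $i$ is bound with probability
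\begin{equation}\label{bind}
p_i=\frac{X_i+A_{ne}}{X_i+A_{ne}+\kappa/\gamma}.
\end{equation}
Here $A_{ne}$ is the environment noise, and $\gamma$ and $\kappa$ are the association and dissociation rates. The case $m=1$ is LS.

\textbf{Single-color receiver}: The output is the histogram $Z=(Z_0,\dots,Z_N)$, where $Z_y$ is the number of bacteria with exactly $y$ bound receptors. Bacteria are not tracked between time slots, so the channel is memoryless.

We describe the input by angles $\theta_i\in[0,\pi]$ with $p_i=\sin^2(\theta_i/2)$. By \eqref{bind}, $\tan^2(\theta_i/2)=\frac\gamma\kappa(X_i+A_{ne})$. The count $Y$ of a bacterium at angle $\theta$ has the law
\begin{equation}
W(y|\theta)=\binom Ny\sin^{2y}(\theta/2)\cos^{2(N-y)}(\theta/2),
\end{equation}
whose Fisher information in $\theta$ is $N$. We therefore define the \emph{width} of an interval of angles as $\sqrt N$ times its length. Let $\hat\theta(y)=2\arcsin\sqrt{y/N}$. The divergence between Bernoulli laws with angles $\theta'$ and $\theta$ is at least $-2\log\cos\frac{\theta'-\theta}2\ge\frac14(\theta'-\theta)^2$. Hence the Chernoff bound gives
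\begin{equation}\label{tail}
\Pr\big(\sqrt N\,|\hat\theta(Y)-\theta|\ge t\big)\le2e^{-t^2/4}.
\end{equation}

\subsection{Capacity analysis}
The noise and the peak constraint confine the angles to a closed interval $\cI\subseteq[0,\pi]$. Its width $T>0$ is, up to a constant factor, the number of levels that one bacterium can distinguish. The capacity per slot is
\begin{equation}
C=\sup I(\theta_1,\dots,\theta_m;Z),
\end{equation}
where the supremum is over all distributions on $\cI^m$. Define
\begin{equation}\label{defs}
L=\log\frac{nT^2}{\min(m,T)^3},\qquad K=\min\Big(m,\frac{T\sqrt L}{\pi}\Big),\qquad \Psi=\frac{KL}2-\frac{\pi^2K^3}{6T^2}.
\end{equation}
Note that $KL/3\le\Psi\le KL/2$, and that $L=\log(n/T)$ when $m\ge T$.

\begin{theorem}\label{main}
Along any sequence of parameters $(n,N,m,\cI)$ with
\begin{equation}\label{regime}
L\to\infty\qquad\text{and}\qquad K/T^2\to0,
\end{equation}
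we have $C\sim\Psi$.
\end{theorem}

Conditions \eqref{regime} imply $T\to\infty$. For a fixed interval $\cI$, they hold for every choice of $m\le n$ as soon as $n/\sqrt N\to\infty$ and $\log n=o(N)$.

The formula can be read as a sum over Fourier modes of the distribution of the angles. The $r$th mode carries $\frac12(L-\pi^2r^2/T^2)$ nats as long as this is positive, and $m$ colonies can drive $m$ modes. Thus each type is worth about $L/2$ nats while $m=o(T\sqrt L)$. This includes values $m\gg T$, for which the counts of neighboring colonies overlap almost completely. From $m=T\sqrt L/\pi$ on, further types give nothing to first order, and
\begin{equation}
C\sim\frac{T}{3\pi}\log^{3/2}\frac nT .
\end{equation}
For the full range $\cI=[0,\pi]$, this is $\frac13\sqrt N\log^{3/2}(n/\sqrt N)$.

If $r$ colors are available and each is shared by $m/r$ colonies, the channel is a product of $r$ single-color channels. Theorem~\ref{main} then applies to each factor that satisfies \eqref{regime}.

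\section{Capacity Upper Bound}\label{sec:upper}
We use three standard facts.
\begin{itemize}
\item[(F1)] If the output law of every input is within divergence $d$ of one of $J$ fixed laws, the capacity is at most $\log J+d$ \cite{yang}.
\item[(F2)] If the input set is a union of $J$ subsets, the capacity exceeds the largest capacity of a subset by at most $\log J$.
\item[(F3)] If the colonies are split into groups, the capacity is at most the sum of the capacities of the groups. Indeed, the receiver could be given one histogram per group.
\end{itemize}
The colonies have equal sizes, so the law of $Z$ depends only on the multiset of angles. In upper bounds we may therefore take the angles to be sorted.

For few types, it is enough to quantize the angles. The following bound is proved in Appendix~\ref{app:few}.

\begin{lemma}\label{few}
For $m$ equal colonies with at most $n$ bacteria in total, and an interval of width $T$,
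\[
C\le m\Big(\frac12\log^+\frac{nT^2}{m^3}+4\Big).
\]
\end{lemma}

For many types, very different inputs can produce almost the same histogram, and we must cover the mixtures themselves. An approximation in absolute error does not suffice. The transmitter may leave gaps between its levels, and inside a gap a small absolute change of the histogram is easy to detect. Appendix~\ref{app:upper} therefore controls relative errors.

\begin{theorem}\label{upper}
Let $T$ and $L$ be any parameters with $L\to\infty$ and $L=o(T^2)$. Consider $m$ equal colonies with at most $Te^L$ bacteria in total, and an interval of width $T$. Then, uniformly in $m$ and in $\Lambda\in[0,L]$,
\begin{equation}\label{dual}
C\le\frac m2(L-\Lambda)+\frac{T\Lambda^{3/2}}{3\pi}+o(TL^{3/2}).
\end{equation}
\end{theorem}

These two bounds give the converse part of Theorem~\ref{main}. Passing to a subsequence, we may assume that $m/(T\sqrt L)$ tends to zero or stays bounded away from zero. In the first case $\Psi\sim mL/2$, and Lemma~\ref{few} gives $C\le m(L/2+4)$. In the second case $n=Te^L$ eventually and $K$ has order $T\sqrt L$, so \eqref{regime} gives $L=o(T^2)$. With $\Lambda=\pi^2K^2/T^2$, the right side of \eqref{dual} equals $(1+o(1))\Psi$.

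\section{Capacity Lower Bound}\label{sec:lower}
The transmitter places $\lfloor K\rfloor$ levels near an equally spaced set of angles, and encodes information in their displacements. The receiver forms unbiased estimates of trigonometric moments of these angles. The analysis is in Appendix~\ref{app:lower}, and it completes the proof of Theorem~\ref{main}.

\begin{theorem}\label{lower}
Under \eqref{regime}, there are input distributions on $\cI^m$ with $I(\theta_1,\dots,\theta_m;Z)\ge(1-o(1))\Psi$, for which every $\E\theta_i$ is at most the midpoint of $\cI$.
\end{theorem}

The concentration is an increasing convex function of the angle. Hence these inputs also satisfy any average constraint that is at least half of the peak.

\section{Optimal Number of Types}\label{sec:types}
We now impose the shared budget of \cite{source},
\begin{equation}\label{cons}
0\le X_i\le A_s/m,\qquad \E X_i\le\alpha/m .
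\end{equation}
More types can drive more modes, but they also shrink the interval $\cI$. Let $C(m)$ be the single-color capacity under \eqref{cons}, and put $A=\gamma A_s/\kappa$ and $\nu=\gamma A_{ne}/\kappa$. For $d\in\{1,2\}$ we use the growth conditions
\begin{equation}\label{growth}
L_d:=\log\frac{n}{N^{1/(d+2)}}\to\infty,\qquad L_d^{\,d+1}=o(N).
\end{equation}

\begin{theorem}\label{budget}
Fix $A>0$, $\nu\ge0$ and $\alpha\ge A_s/2$.

(a) If $\nu=0$ and \eqref{growth} holds with $d=1$, then
\[
\max_{m\le n}C(m)\sim\frac38m_*L_1,\qquad m_*=\Big(\frac{3ANL_1}{\pi^2}\Big)^{1/3}.
\]

(b) If $\nu>0$ and \eqref{growth} holds with $d=2$, then
\[
\max_{m\le n}C(m)\sim\frac25m_*L_2,\qquad m_*=\Big(\frac{3A^2NL_2}{5\pi^2\nu(1+\nu)^2}\Big)^{1/4}.
\]
In both cases, $C(m)$ is asymptotic to the maximum if and only if $m\sim m_*$.
\end{theorem}

The proof is in Appendix~\ref{app:budget}. In LS the total count is a sufficient statistic, so the capacity of LS is at most $\log(nN+1)$. Under the assumptions of Theorem~\ref{budget}, type modulation with one color therefore beats level modulation by an unbounded factor, with the same bacteria and the same budget.

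\section{Blocking of Receptors}\label{sec:block}
In the blocking model of \cite{source}, with no noise and the same rates for all types, \eqref{bind} is replaced by
\begin{equation}\label{blockbind}
p_i=\frac{aX_i}{1+aX_i+b\sum_{j\ne i}X_j},\qquad a=\frac\gamma\kappa,\quad b=\frac{\gamma^{Block}}{\kappa^{Block}}.
\end{equation}
Let $\beta=b/a$. To isolate the effect of blocking, we drop the shared budget and require only $0\le X_i\le A_s$ and $\E X_i\le\alpha$. Let $C_B(m)$ be the resulting single-color capacity.

\begin{theorem}\label{blocking}
Fix $a,b>0$ and $A_s,\alpha\in(0,\infty]$. If \eqref{growth} holds with $d=1$, then
\[
\max_{m\le n}C_B(m)\sim C_B(\lfloor m_B\rfloor)\sim\frac38\Big(\frac N\beta\Big)^{1/3}L_1^{4/3},\qquad m_B=\Big(\frac{NL_1}\beta\Big)^{1/3}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:block}. It shows that blocking acts asymptotically as a constraint on $\sum_i\theta_i^2$, which no increase of the concentrations can remove. The inputs constructed there spread the rescaled angles according to an approximation of the quarter-circle density $\frac4\pi\sqrt{1-t^2}$ on $[0,1]$. The concentrations are asymptotically proportional to $v=t^2$. Their limiting profile is thus the Marchenko--Pastur density $\frac2\pi\sqrt{(1-v)/v}$.

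\section{Conclusion}
We found the leading term of the capacity of type modulation with a single reporter color under the conditions \eqref{regime}. We then optimized the number of types under a shared budget and under blocking. In these regimes, an unbounded advantage over level modulation survives the loss of the colors. The results are asymptotic and assume exact counts for each bacterium. They do not cover bounded $N$, and Theorem~\ref{budget} does not cover average constraints below half of the peak.

\appendices

\section{Proof of Lemma \ref{few}}\label{app:few}
Divide $\cI$ into $J=\lceil T\sqrt{n/m}\,\rceil$ intervals of length $\delta=T/(J\sqrt N)$. Round each angle $\theta$ to the midpoint $\theta'$ of its interval. Since $\sin\theta'\ge\sin(\delta/2)\ge\delta/\pi$, the $\chi^2$ bound for each receptor gives
\begin{equation}\label{chi}
D\big(W(\cdot|\theta)\|W(\cdot|\theta')\big)\le N\frac{(\cos\theta-\cos\theta')^2}{\sin^2\theta'}\le N\frac{\delta^2}4\Big(1+\frac\pi2\Big)^2\le2N\delta^2.
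\end{equation}
The total divergence is at most $2nN\delta^2\le2m$. The number of rounded multisets is
\[
\binom{J+m-1}m\le\Big(e\big(1+\sqrt{nT^2/m^3}\big)\Big)^m.
\]
The lemma follows from (F1), since $3+\log2<4$. \qed

\section{Proof of Theorem \ref{upper}}\label{app:upper}
We need three lemmas. The first bounds the minors of a one-parameter exponential family.

\begin{lemma}\label{det}
Let $\eta_1<\dots<\eta_k$ and $y_1<\dots<y_k$ satisfy $(\eta_k-\eta_1)(y_k-y_1)\le B^2$, where $B>0$. Let $g\ge6$ and $P=B+g$. Then
\[
0\le\frac{\det[e^{\eta_iy_j}]}{\prod_ie^{\eta_iy_i}}\le(6k)^k\exp\Big(-\sum_{i=0}^{k-1}\min\Big\{\frac{\pi^2i^2}{2P^2},\frac{g^2}2\Big\}\Big).
\]
\end{lemma}
\begin{proof}
Call the ratio $\rho(\eta,y)$. It is symmetric in $\eta$ and $y$. It does not change when either vector is translated, or when $(\eta,y)$ is replaced by $(c\eta,y/c)$ with $c>0$. We may thus assume that all the points lie in $[0,B]$.

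Rescaling rows and columns gives
\[
\rho(\eta,y)=\frac{\det[e^{-(\eta_i-y_j)^2/2}]}{\prod_ie^{-(\eta_i-y_i)^2/2}}.
\]
By the Karlin--McGregor formula \cite{karlin}, this is the probability that the paths $(1-t)\eta_i+ty_i+b_i(t)$ remain strictly ordered for $0\le t\le1$, where the $b_i$ are independent standard Brownian bridges. Let $\Omega(\eta,y)$ be the open set of such $b$, and let $z=(\eta+y)/2$. The ordering conditions are linear, so
\[
\tfrac12\Omega(\eta,y)+\tfrac12\Omega(y,\eta)\subseteq\Omega(z,z).
\]
A Gaussian measure $\mu$ satisfies $\mu(\frac12\Omega+\frac12\Omega')\ge\sqrt{\mu(\Omega)\mu(\Omega')}$ \cite{borell}. Hence
\[
\rho(\eta,y)\le\rho(z,z)=\det[e^{-(z_i-z_j)^2/2}].
\]

Let $\sigma_0\ge\dots\ge\sigma_{k-1}\ge0$ be the eigenvalues of the last matrix. Poisson summation gives
\[
\sum_{r\in\mathbb Z}e^{-(x+rP)^2/2}=\frac{\sqrt{2\pi}}P\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/P^2}e^{2\pi\mathrm ilx/P}.
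\]
For $|x|\le B$, the terms with $r\ne0$ sum to at most $2\sum_{r\ge1}e^{-r^2g^2/2}\le3e^{-g^2/2}$. For $J\ge1$, the terms with $|l|\ge J$ have total modulus at most
\[
(1+2\sqrt{2\pi}/P)e^{-2\pi^2J^2/P^2}\le2e^{-2\pi^2J^2/P^2}.
\]
The matrix is therefore within $3k(e^{-2\pi^2J^2/P^2}+e^{-g^2/2})$, in operator norm, of a matrix of rank at most $2J-1$. Taking $J=\lceil i/2\rceil$ gives
\[
\sigma_i\le6k\exp\big(-\min\{\pi^2i^2/(2P^2),\,g^2/2\}\big)
\]
for $i\ge1$. The same bound holds for $i=0$, because $\sigma_0\le k$. Multiply these bounds.
\end{proof}

The second lemma turns bounds on minors into a cover. It uses the maximal-volume principle of \cite{goreinov}. For a finite set $\cY$ and $\cR\subset\mathbb R^{\cY}$, a \emph{minor of order $k$} is a determinant $\det[r_i(y_j)]_{i,j\le k}$ with $r_i\in\cR$ and $y_j\in\cY$. The minor of order $0$ is $1$.

\begin{lemma}\label{vol}
Let $\cR$ be compact. Suppose that its minors of order $k_0$ have modulus less than $1$, and that those of smaller order have modulus at most $\Delta$. Let $\mathcal V$ be the set of finite sums $\sum c_lr_l$ with $r_l\in\cR$ and $\sum|c_l|\le k_0$. Then there are $k<k_0$ test points $y_1,\dots,y_k\in\cY$ with the following properties.
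\begin{itemize}
\item[(i)] For $v,v'\in\mathcal V$, we have $\|v-v'\|_\infty\le k_0\big(2+\max_j|v(y_j)-v'(y_j)|\big)$.
\item[(ii)] The vector $(\lfloor v(y_j)\rfloor)_{j\le k}$ takes at most $(4k_0)^{k_0}\Delta$ values on $\mathcal V$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $G=[r_i(y_j)]$ to maximize $|\det G|$ over all orders $k\le k_0$. Then $|\det G|\ge1$, so $k<k_0$. Write $\bar r$ for the row $(r(y_j))_j$ and $u(y)$ for the column $(r_i(y))_i$.

Let $r\in\cR$ and $y\in\cY$. By Cramer's rule, every entry of $\bar rG^{-1}$, $G^{-1}u(y)$ and $G^{-1}$ is, up to sign, a minor of order at most $k$ divided by $\det G$. By the Schur complement formula, $r(y)-\bar rG^{-1}u(y)$ is a minor of order $k+1$ divided by $\det G$. All these numbers therefore have modulus at most $1$.

It follows that $|v(y)-\bar vG^{-1}u(y)|\le k_0$ for $v\in\mathcal V$, which gives (i). Also, $\bar v$ lies in $\{cG:\|c\|_\infty\le k_0\}$. Every unit cube that meets this set lies in $\{cG:\|c\|_\infty\le2k_0\}$, which has volume $(4k_0)^k|\det G|$. This gives (ii).
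\end{proof}

The third lemma compares shuffled counts with independent counts. This reduction is the one used in \cite{tang}, and the proof adapts the sampling argument of \cite{stam}. Bounds of a different form, independent of the sample size, are given in \cite{tang,han}.

\begin{lemma}\label{shuffle}
Let $n'$ bacteria have angles in an interval of width $B$, and let $f$ be the average of their laws $W(\cdot|\theta)$. Let $\Pi$ be the law of their counts listed in uniformly random order. For every law $f'$,
\[
D(\Pi\|f'^{\otimes n'})\le n'D(f\|f')+(1+B)(1+\log n').
\]
\end{lemma}
\begin{proof}
Every marginal of $\Pi$ is $f$. So the left side equals
\[
n'D(f\|f')+\sum_{t<n'}I(Y_{t+1};Y_1,\dots,Y_t).
\]
Given the identities of the first $t$ bacteria, $Y_{t+1}$ is independent of their counts. Its conditional law is the average $f_t$ over the other $n'-t$ bacteria. Sampling without replacement has no larger variance than sampling with replacement. Hence
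\[
I(Y_{t+1};Y_1,\dots,Y_t)\le\E D(f_t\|f)\le\sum_y\frac{\operatorname{Var}f_t(y)}{f(y)}\le\frac1{n'-t}\sum_y\sup_\theta W(y|\theta),
\]
where the supremum is over the interval. By Cauchy--Schwarz, $\sum_y|\partial_\theta W(y|\theta)|\le\sqrt N$. The last sum is thus at most $1+B$. Summing over $t$ proves the lemma.
\end{proof}

We now prove the theorem. For $m\le T$, Lemma~\ref{few} gives $C=O(TL)$, which is enough. Assume $m>T$. If $m>T\sqrt L$, the main terms of \eqref{dual} decrease in $\Lambda$, so we need only treat $\Lambda=L$ in that case. Fix $R\ge10$. The constants in $O(\cdot)$ below depend only on $R$, and all statements are meant sufficiently far along the sequence. Note that $L=o(N)$, because $T\le\pi\sqrt N$.

\emph{Step 1: reduction to small groups.}
Call the parts of $\cI$ within $R^2\sqrt{L/N}$ of $0$ or $\pi$ the \emph{end zones}. Divide the rest into at most $T/(R\sqrt L)+1$ \emph{blocks} of width at most $R\sqrt L$. Divide each block into at most $\lceil R\sqrt L\rceil$ \emph{cells} of width at most $1$.

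There are at most $2T$ cells and zones, and $m\le Te^L$. So there are $e^{O(TL)}$ possibilities for the numbers of colonies in them. By (F2), we may fix these numbers at a cost of $O(TL)$. Since the angles are sorted, this fixes the cell or zone of every colony.

Split the colonies of each block or zone into as few groups as possible, with at most $\lceil mL/T\rceil$ colonies per group. A group has at most $n_0=2Le^L$ bacteria. The end zones contain at most $2+T/L$ groups. The number of groups in blocks is at most
\begin{equation}\label{groups}
\frac T{R\sqrt L}+1+\frac TL=(1+o(1))\frac T{R\sqrt L}.
\end{equation}
By (F3), it remains to bound the capacity of each group.

\emph{Step 2: the end zones.}
By symmetry, consider a group in the zone at $0$. The entries $Z_y$ of its histogram with $y\le R^4L$ have total entropy $O(L\log n_0)=O(L^2)$. For $y>R^4L$, we have $\sqrt N(\hat\theta(y)-\theta)\ge2\sqrt y-R^2\sqrt L\ge\sqrt y$. Then \eqref{tail} gives $\E Z_y\le2n_0e^{-y/4}\le e^{-y/8}$. Comparison with geometric laws shows that these entries have total entropy $O(1)$. Thus the end zones contribute $O(L^2+TL)=o(TL^{3/2})$ in all.

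\emph{Step 3: the channel on one block.}
Fix a group of $m'$ colonies in a block. Enlarge the block by $4\sqrt{L/N}$ on each side, and let $\cY$ be the set of $y$ with $\hat\theta(y)$ in the enlarged block. By \eqref{tail}, each count lies outside $\cY$ with probability at most $2e^{-4L}$. Since $|\cot\theta|\le1/\min(\theta,\pi-\theta)$, on the enlarged block
\begin{equation}\label{sines}
\frac{\max\sin\theta}{\min\sin\theta}\le\exp\frac{R+8}{R^2-4}\le1+\frac3R.
\end{equation}

Up to a factor depending only on $\theta$ and a factor depending only on $y$, $W(y|\theta)$ equals $e^{\eta y}$ with $\eta=2\log\tan(\theta/2)$. We have $d\eta/d\theta=2/\sin\theta$ and $dy/d\hat\theta=\frac N2\sin\hat\theta$. By \eqref{sines}, the range of $\eta$ on the block, multiplied by the range of $y$ on $\cY$, is at most
\[
(R+3)(R+8)L\le(R+6)^2L.
\]
Lemma~\ref{det} therefore applies with $g=2\sqrt L$ and $P=(R+8)\sqrt L$.

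Let $\theta_c$ be the center of a cell $c$, and consider the complex disc $|\theta-\theta_c|\le2/\sqrt N$. Since $\sqrt N\sin\theta_c\to\infty$, on this disc $|\sin\theta|\ge\frac12\sin\theta_c$. For $y\in\cY$, we also have $|\cos\theta-\cos\hat\theta(y)|=O(\sqrt{L/N}\sin\theta_c)$ there. Consequently
\[
\partial_\theta\log W(y|\theta)=N\frac{\cos\theta-\cos\hat\theta(y)}{\sin\theta}=O(\sqrt{NL}).
\]
So there is a number $E=e^{O(\sqrt L)}$ such that, on every such disc,
\begin{equation}\label{local}
E^{-1}\le|W(y|\theta)|/W(y|\theta_c)\le E,\qquad y\in\cY.
\end{equation}

Let $w_c$ be the fraction of the group in cell $c$, and let $f_0=\sum_cw_cW(\cdot|\theta_c)$. For an input of the group, let $f=\frac1{m'}\sum_iW(\cdot|\theta_i)$. By \eqref{local}, $f\ge f_0/E$ on $\cY$.

\emph{Step 4: a coarse cover.}
Put $\Gamma_\Lambda=\exp\frac12(\Lambda+L^{2/3})$. Let $\cR_\Lambda$ be the compact set of vectors
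\[
r(y)=\Gamma_\Lambda\frac{w_cW(y|\theta)}{Ef_0(y)},\qquad y\in\cY,
\]
where $c$ is an occupied cell and $\theta$ lies in its closure. By \eqref{local}, all entries lie in $[0,\Gamma_\Lambda]$.

A minor vanishes if two of its angles or two of its columns coincide. Otherwise, after sorting, it is the product of its diagonal entries times the ratio in Lemma~\ref{det}. The logarithm of the modulus of a minor of order $k$ is therefore at most
\begin{equation}\label{minor}
k\log(6k)+\sum_{i=0}^{k-1}\Big(\frac{\Lambda+L^{2/3}}2-\min\Big\{\frac{\pi^2i^2}{2P^2},2L\Big\}\Big).
\end{equation}
Let $k_0=\lceil P\sqrt L\rceil=O(L)$. For $u\ge0$,
\[
\int_0^\infty\Big(\frac u2-\frac{\pi^2x^2}{2P^2}\Big)^+dx=\frac{Pu^{3/2}}{3\pi}.
\]
So for $k\le k_0$, the term $k\log(6k)$ and the positive summands in \eqref{minor} total at most
\[
\log\Delta:=\frac{P\Lambda^{3/2}}{3\pi}+O(L^{5/3}).
\]
For $k=k_0$, at least $P\sqrt L/3$ indices satisfy $i\ge2P\sqrt L/\pi$, and each of them contributes at most $-L$. Hence \eqref{minor} is negative for $k=k_0$, and Lemma~\ref{vol} applies.

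The vector $v_\Lambda=\Gamma_\Lambda f/(Ef_0)$ is a nonnegative combination of members of $\cR_\Lambda$. Its coefficients sum to the number of occupied cells, which is at most $k_0$. Lemma~\ref{vol} therefore splits the inputs into at most $(4k_0)^{k_0}\Delta$ classes. On each class, every coordinate of $v_\Lambda$ varies by at most $3k_0$.

\emph{Step 5: refinement when $\Lambda<L$.}
This step uses the fact that the group has only $m'$ free angles. Let $y_j$ be the test points that Lemma~\ref{vol} gives for $\cR_L$. On a class from Step 4, $v_L(y_j)$ varies by at most $3k_0e^{(L-\Lambda)/2}$.

As a function of $\theta$, each entry of a member of $\cR_L$ is analytic and bounded by $\Gamma_L$ on the disc of \eqref{local}. The cell lies within a quarter of the radius. On the cell, the Taylor polynomial of degree $\lceil L\rceil$ thus has error at most $\Gamma_L4^{-L}\le1/k_0$. Hence $v_L(y_j)$ is within $1$ of a real polynomial $q_j(\theta_1,\dots,\theta_{m'})$ of degree at most $\lceil L\rceil$.

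On a given class, the integers $\lfloor q_j\rfloor$ are determined by the signs of $s=O(L^2e^{(L-\Lambda)/2})$ polynomials $q_j-l$ with $l\in\mathbb Z$. We use Warren's theorem \cite{warren} in the form given in \cite{goldberg}: for $s\ge m'$, any $s$ real polynomials of degree at most $d$ in $m'$ variables realize at most $(8eds/m')^{m'}$ sign vectors in $\{-,0,+\}^s$. In particular, the bound $(8eds)^{m'}$ holds for all $s\ge1$.

Subdivide each class according to the integers $\lfloor q_j\rfloor$. On each new class, $v_L(y_j)$ varies by at most $3$. By Lemma~\ref{vol}(i), every coordinate of $v_L$ varies by at most $5k_0$. The logarithm of the total number of classes is at most
\begin{equation}\label{classes}
m'\Big(\frac{L-\Lambda}2+O(\log L)\Big)+\frac{(R+8)\sqrt L\,\Lambda^{3/2}}{3\pi}+O(L^{5/3}).
\end{equation}
When $\Lambda=L$, we keep the classes of Step 4, and the first term is absent.

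\emph{Step 6: divergence within a class.}
Let $f$ and $f'$ come from two inputs in one class. Write $D(f\|f')=\sum_y\phi(f(y),f'(y))$, where $\phi(u,u')=u\log(u/u')-u+u'$. On $\cY$ we have $|f-f'|\le5k_0E^2f'/\Gamma_L$. Since $\phi(u,u')\le(u-u')^2/u'$, the sum over $\cY$ is at most
\[
25k_0^2E^4e^{-L-L^{2/3}}=o(1/n_0).
\]
The function $\phi$ is jointly convex. So the remaining sum is at most the supremum, over $\theta,\theta'$ in a common cell, of
\[
\E_\theta\big[|U|\,\mathbf 1\{Y\notin\cY\}\big]+\Pr\nolimits_{\theta'}(Y\notin\cY),\qquad U=\log\frac{W(Y|\theta)}{W(Y|\theta')}.
\]
By \eqref{sines} and the first inequality in \eqref{chi}, $U$ has mean $O(1)$. Its variance is $(\eta-\eta')^2\frac N4\sin^2\theta=O(1)$. By Cauchy--Schwarz, the remaining sum is $O(e^{-2L})$. Thus $n_0D(f\|f')=o(1)$.

Choose one $f'$ in each class. By Lemma~\ref{shuffle} and (F1), the capacity of the group exceeds \eqref{classes} by at most $O(L^{3/2})$. Now sum over the groups using \eqref{groups}. The error $O(m\log L)$ occurs only when $m\le T\sqrt L$. We obtain
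\[
C\le\frac m2(L-\Lambda)+\Big(1+\frac8R\Big)\frac{T\Lambda^{3/2}}{3\pi}+o(TL^{3/2}),
\]
uniformly in $m$ and $\Lambda$. Since $R$ is arbitrary, the theorem follows. \qed

\section{Proof of Theorem \ref{lower}}\label{app:lower}
We use the classical singular functions of the binomial kernel; see, e.g., \cite{diaconis}.

\begin{lemma}\label{svd}
Let $\theta$ be uniform on $[0,\pi]$, and let $Y$ have law $W(\cdot|\theta)$. For $1\le r\le N$ there are functions $h_r$ such that
\[
\E[h_r(Y)|\theta]=\cos r\theta,\qquad\E[h_r(Y)h_{r'}(Y)]=\frac{\mathbf 1\{r=r'\}}{2\lambda_r},\qquad\lambda_r=\frac{N!^2}{(N-r)!\,(N+r)!}.
\]
\end{lemma}
\begin{proof}
The variable $p=\sin^2(\theta/2)$ is $\mathrm{Beta}(\frac12,\frac12)$, and given $Y=y$ it is $\mathrm{Beta}(y+\frac12,N-y+\frac12)$. The operator $\mathcal W=\E[\,\cdot\,|\theta]$ maps polynomials of degree $r\le N$ in $y$ to polynomials of degree $r$ in $p$. It multiplies the leading coefficient by $N!/(N-r)!$. Its adjoint $\mathcal W^*=\E[\,\cdot\,|Y]$ acts in the same way in the other direction, with factor $N!/(N+r)!$.

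Thus $\mathcal W\mathcal W^*$ is self-adjoint and preserves degrees. Its eigenfunctions are the orthogonal polynomials in $p$, namely $\cos r\theta$, with eigenvalues $\lambda_r$. Take $h_r=\mathcal W^*(\cos r\theta)/\lambda_r$.
\end{proof}

Replacing $n$ by $m\lfloor n/m\rfloor$ changes $L$ by at most $\log2$, so we may assume that $m$ divides $n$. Let $k=\lfloor K\rfloor$. Then $k\sim K$, because $K$ is either the integer $m$ or equal to $T\sqrt L/\pi$, which tends to infinity. Put
\[
M=\Big\lceil\frac{\pi(k+2)\sqrt N}T\Big\rceil\le\frac{\pi(k+3)\sqrt N}T,\qquad s=\frac{M^2}{\pi^2(N-M)}.
\]
Since $T\le\pi\sqrt N$, we have $M/N\le\pi^2(k+3)/T^2\to0$. Hence
\begin{equation}\label{sbound}
s\le(1+o(1))(k+3)^2/T^2.
\end{equation}

\emph{Step 1: the input.}
Divide $[0,\pi]$ into $M$ equal intervals, and call their midpoints the grid. Let $t_1<\dots<t_k$ be the midpoints of the lowest $k$ intervals contained in $\cI$. The length of $\cI$ is at least $(k+2)\pi/M$. So these intervals exist, and the average of the $t_i$ is at most the midpoint of $\cI$.

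Split the colonies into $k$ groups as evenly as possible. Group $i$ has $n_i\in[n/(2k),2n/k]$ bacteria. Give it a common angle $\vartheta_i$, chosen independently and uniformly in $[t_i-\frac1{3M},t_i+\frac1{3M}]$.

The bound below holds for every numbering of the groups. By concavity of mutual information, it also holds when the numbering is uniformly random. With that choice, every colony has mean angle at most the midpoint of $\cI$.

\emph{Step 2: the signal.}
On the grid, the functions $\sin r\theta$, $1\le r\le M$, are orthogonal. Their squared norms are $M/2$ for $r<M$ and $M$ for $r=M$. The functions $\cos r\theta$ are also orthogonal, with squared norms $M/2$ for $r<M$ and $0$ for $r=M$.

For $u\in\mathbb R^k$, there is therefore a unique $g_u(\theta)=\sum_{r=1}^Mb_r\sin r\theta$ that equals $u_j$ at each $t_j$ and vanishes on the rest of the grid. Its coefficients satisfy
\begin{equation}\label{coef}
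|b_r|\le\frac2M|\hat u(e^{\mathrm i\omega_r})|,\qquad\hat u(z)=\sum_{j=1}^ku_jz^{j-1},\quad\omega_r=\frac{r\pi}M.
\end{equation}
The same orthogonality shows that the $l$th derivative of $g_u$ has Euclidean norm at most $M^l\|u\|$ on the grid. Taylor expansion, as in \cite{duffin}, now gives
\begin{equation}\label{perturb}
\big\|(g_u(\vartheta_i))_i-u\big\|\le(e^{1/3}-1)\|u\|\le\tfrac12\|u\|.
\end{equation}

Let $F_u(\theta)=-\sum_rb_r\cos(r\theta)/r$, so that $F_u'=g_u$. Define $V\in\mathbb R^k$ by $u\cdot V=\sum_in_iF_u(\vartheta_i)$. By \eqref{perturb}, the Jacobian matrix of $\vartheta\mapsto V$ is $G\operatorname{diag}(n_i)$, where $G$ is within $\frac12$ of the identity in operator norm. Averages of $G$ along segments have the same property, so the map is injective on the box of inputs. Its determinant has modulus at least $(n/(4k))^k$. Hence the differential entropy of $V$ satisfies
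\begin{equation}\label{hV}
h(V)\ge k\log\frac n{6kM}.
\end{equation}

\emph{Step 3: the noise.}
Let $\Phi_u=-\sum_rb_rh_r/r$, and define $\hat V$ by $u\cdot\hat V=\sum_yZ_y\Phi_u(y)$. By Lemma~\ref{svd}, $\E[\hat V|\vartheta]=V$ and
\[
\frac1\pi\int_0^\pi\operatorname{Var}\big(\Phi_u(Y)|\theta\big)\,d\theta=\sum_{r=1}^Mb_r^2\,\frac{\lambda_r^{-1}-1}{2r^2}.
\]
For $r\le M$,
\[
\lambda_r^{-1}=\prod_{j=1}^r\Big(1+\frac r{N-r+j}\Big)\le e^{r^2/(N-M)}=e^{s\omega_r^2}.
\]
Since $e^x-1\le xe^x$, this gives $(\lambda_r^{-1}-1)/r^2\le e^{s\omega_r^2}/(N-M)$.

Let $\Sigma$ be the covariance matrix of $\hat V-V$. The counts are independent given $\vartheta$, and the $\vartheta_i$ have density $3M/2$ on disjoint intervals. Using $n_i\le2n/k$ and \eqref{coef}, we get
\begin{equation}\label{cov}
u^{\mathsf T}\Sigma u\le\frac{6\pi n}{k(N-M)}\max_{0\le\omega\le\pi}|\hat u(e^{\mathrm i\omega})|^2e^{s\omega^2}.
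\end{equation}

\emph{Step 4: whitening.}
The function $\exp(-2\sum_{j\ge1}(-z)^j/j^2)$ has real, absolutely summable Taylor coefficients. At $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, its squared modulus is $e^{\pi^2/3-\omega^2}$. Fix $\epsilon>0$. Truncating the series gives a real polynomial $Q$, of degree $d_\epsilon$, with
\[
Q(0)=1,\qquad|Q(e^{\mathrm i\omega})|^2\le e^{\pi^2/3+\epsilon-\omega^2}.
\]
Define $k$ vectors by $\hat u(z)=z^{j-1}Q(z)^{\lfloor s\rfloor}$ for $1\le j\le k-d_\epsilon\lfloor s\rfloor$, and $\hat u(z)=z^{j-1}$ for the remaining $j\le k$. They form a triangular matrix with unit diagonal.

For vectors of the first kind, the maximum in \eqref{cov} is at most $e^{s(\pi^2/3+\epsilon)+\pi^2}$. For the others, of which there are at most $d_\epsilon s$, it is $e^{\pi^2s}$. Hadamard's inequality in this basis gives
\begin{equation}\label{detcov}
\log\det\Sigma\le k\log\frac n{kN}+ks\Big(\frac{\pi^2}3+\epsilon\Big)+\pi^2d_\epsilon s^2+O(k).
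\end{equation}

\emph{Step 5: the rate.}
Since $\hat V$ is a function of $Z$,
\[
I(\vartheta;Z)\ge h(V)-h(V-\hat V)\ge h(V)-\tfrac12\log\det(2\pi e\Sigma).
\]
By \eqref{hV}, \eqref{detcov} and $M\le4\pi k\sqrt N/T$, this is at least
\[
\frac k2\log\frac{nT^2}{k^3}-\frac{ks}2\Big(\frac{\pi^2}3+\epsilon\Big)-\frac{\pi^2}2d_\epsilon s^2-O(k).
\]
We have $k\le\sqrt L\min(m,T)$, so the logarithm is at least $L-\frac32\log L$. By \eqref{sbound}, \eqref{regime} and $K^2/T^2\le L/\pi^2$,
\[
ks\le\frac{K^3}{T^2}+o(KL),\qquad s^2=O\Big(KL\cdot\frac K{T^2}\Big)=o(KL).
\]
Therefore $I(\vartheta;Z)\ge\Psi-\epsilon KL-o(KL)$. The input does not depend on $\epsilon$, and $\Psi\ge KL/3$. The theorem follows. \qed

\section{Proof of Theorem \ref{budget}}\label{app:budget}
Under \eqref{cons}, the intervals of angles are nested and have widths
\[
T_m=2\sqrt N\big(\arctan\sqrt{\nu+A/m}-\arctan\sqrt\nu\big).
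\]
As $m\to\infty$, we have $T_m^2\sim cN/m^d$. Here $(d,c)=(1,4A)$ in case (a), and $(d,c)=(2,A^2/(\nu(1+\nu)^2))$ in case (b). Also $T_m^2=O(N/m^d)$ for all $m\ge1$.

Put $m_1=(cNL_d/\pi^2)^{1/(d+2)}$. By \eqref{growth}, $m_1=o(n)$ and $L_d=o(m_1)$. Take any sequence of values of $m$. Passing to subsequences, we have three cases.

If $m/m_1\to0$, Lemma~\ref{few} gives
\[
C(m)\le m\Big(\frac{L_d}2+\frac{d+3}2\log^+\frac{N^{1/(d+2)}}m+O(1)\Big)=o(m_1L_d).
\]

If $m/m_1\to t\in(0,1]$, then $T_m\sim\pi m_1t^{-d/2}/\sqrt{L_d}$. In \eqref{defs} we get $L=L_d+O(\log L_d)$ and $K\sim m$. Moreover, $K/T_m^2=O(L_d/m_1)\to0$. The input of Theorem~\ref{lower} satisfies the average constraint, so Theorem~\ref{main} gives
\begin{equation}\label{curve}
C(m)\sim\frac{m_1L_d}2\Big(t-\frac{t^{d+3}}3\Big).
\end{equation}

If $m\ge m_1$, all angles lie in the interval of width $T=T_{\lfloor m_1\rfloor}$. Theorem~\ref{upper} with $\Lambda=L=\log(n/T)$ gives $C(m)\le(1+o(1))m_1L_d/3$. This is the value of \eqref{curve} at $t=1$.

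The right side of \eqref{curve} has a unique maximum on $[0,1]$, at $t^{d+2}=3/(d+3)$. At that point $tm_1=m_*$, and the value is $\frac{d+2}{2(d+3)}m_*L_d$. \qed

\section{Proof of Theorem \ref{blocking}}\label{app:block}
Write $L=L_1$ and $S=4m_B/\sqrt L$, so that $S^2=16N/(\beta m_B)$. By \eqref{growth}, we have $S=o(\sqrt N)$, $\log n=o(S^2)$, $L=o(m_B)$ and $m_B=o(n)$. Define the increasing function
\[
\varphi(\theta)=\frac{\beta\sin^2(\theta/2)}{\cos^2(\theta/2)+\beta\sin^2(\theta/2)}.
\]
Equation \eqref{blockbind} is equivalent to $\varphi(\theta_i)=bX_i/(1+b\sum_jX_j)$. Thus every input satisfies
\begin{equation}\label{feas}
\sum_i\varphi(\theta_i)<1.
\end{equation}
Conversely, any angles that satisfy \eqref{feas} are produced by
\begin{equation}\label{inverse}
X_i=\frac{\varphi(\theta_i)}{b\big(1-\sum_j\varphi(\theta_j)\big)}.
\end{equation}

Fix $\delta=1/J$, where $J$ is a positive integer. Starting from $0$, divide $[0,\pi]$ into pieces $j=0,1,\dots$ of width $T'=\delta S$; the last may be shorter. Let $\varphi_j$ be the value of $\varphi$ at the left end of piece $j$. We have $\varphi(\theta)\sim\beta\theta^2/4$ as $\theta\to0$, and $\varphi(\theta)\ge\min(1,\beta)\theta^2/\pi^2$ on $[0,\pi]$. Hence
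\begin{equation}\label{cost}
\varphi_j\sim\frac{4j^2\delta^2}{m_B}\ \text{ for fixed }j\ge1,\qquad\varphi_j\ge\frac{c_\beta j^2\delta^2}{m_B}\ \text{ for all }j,
\end{equation}
where $c_\beta>0$ depends only on $\beta$.

\emph{Upper bound.}
Let $m\le n$ be arbitrary, and let $m_j$ be the number of colonies in piece $j$. By \eqref{feas}, $\sum_jm_j\varphi_j\le1$. So $m_j=O(m_B)$ for $j\ge1$, and these numbers determine $m_0$. There are $O(\sqrt N/S)=O(\sqrt{m_B})$ pieces. By (F2), fixing all the $m_j$ costs $O(\sqrt{m_B}\log m_B)$.

Let $C_j$ be the capacity of $m_j$ colonies with arbitrary angles in piece $j$, and put $\xi=m_BL/8$. By (F3), it is enough to bound
\begin{equation}\label{lagr}
\sum_jC_j\le\xi+\sum_j(C_j-\xi\varphi_jm_j).
\end{equation}
Let $L'=\log(n/T')=L+O(\log L)$, and fix $j_0$ with $c_\beta j_0^2\delta^2\ge16$.

For $j\le j_0$, apply Theorem~\ref{upper} with parameters $T'$, $L'$ and $\Lambda=L'(1-j^2\delta^2)^+$. For $j=0$ the term $m_j(L'-\Lambda)/2$ vanishes. For $1\le j\le j_0$, it is at most $\xi\varphi_jm_j+o(m_BL)$ by \eqref{cost}. Since $SL^{3/2}=4m_BL$,
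\[
C_j-\xi\varphi_jm_j\le\frac{4m_BL}{3\pi}\,\delta\big((1-j^2\delta^2)^+\big)^{3/2}+o(m_BL).
\]

For $j>j_0$ and $L\ge j_0$, \eqref{cost} gives $\xi\varphi_j\ge2Lj^2/j_0^2\ge L+j$. Lemma~\ref{few} gives $C_j\le m_j(L+\frac32\log^+(T'/m_j))$ for large $L$. Therefore
\[
C_j-\xi\varphi_jm_j\le m_j\Big(\frac32\log^+\frac{T'}{m_j}-j\Big)\le T'e^{-2j/3}.
\]
These terms sum to $O(S)=o(m_BL)$.

Since $\int_0^1(1-t^2)^{3/2}dt=3\pi/16$, the right side of \eqref{lagr} is at most
\[
m_BL\Big(\frac18+\frac4{3\pi}\Big(\frac{3\pi}{16}+\delta\Big)+o(1)\Big).
\]
Letting $\delta\to0$ gives $\max_mC_B(m)\le(\frac38+o(1))m_BL$.

\emph{Lower bound.}
Take $m=\lfloor m_B\rfloor$ and fix $\epsilon\in(0,1)$. For $0\le j<J$, assign
\[
m_j=\Big\lfloor(1-\epsilon)\frac{4m_B\delta}\pi\sqrt{1-j^2\delta^2}\Big\rfloor
\]
colonies to piece $j$. We have $\int_0^1\sqrt{1-t^2}\,dt=\pi/4$ and $\int_0^1t^2\sqrt{1-t^2}\,dt=\pi/16$. By \eqref{cost}, for small enough $\delta$ we eventually have
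\[
\sum_jm_j\le m,\qquad\sum_jm_j\varphi_{j+1}\le1-\epsilon/2.
\]
Send nothing to the remaining colonies. Their counts are zero and can be removed from the histogram. Every choice of angles in the assigned pieces satisfies \eqref{feas}. By \eqref{inverse}, it requires only $X_i=O(1/m_B)$, so the peak and average constraints hold eventually.

Remove a guard interval of width $3\sqrt{\log n}=o(S)$ from both ends of each piece. In what remains of each piece, use the input of Theorem~\ref{lower}, independently across pieces. For piece $j$ the width is $(1+o(1))\delta S$, and the number of bacteria has order $n$. So the logarithm in \eqref{defs} is $L+O(\log L)$. Since $m_j\le(1-\epsilon)\delta S\sqrt L/\pi$, we have $K=m_j$ eventually, and \eqref{regime} holds because $L=o(m_B)$. The histogram of piece $j$ therefore carries at least
\begin{equation}\label{piece}
\frac{m_jL}2-\frac{\pi^2m_j^3}{6\delta^2S^2}-o(m_BL)
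\end{equation}
nats about the angles in that piece.

The receiver attributes a count $y$ to the piece that contains $\hat\theta(y)$. By \eqref{tail}, it recovers all $J$ histograms except with probability at most $2n^{-5/4}$. Given $Z$, there are at most $J^n$ possible lists of histograms. By Fano's inequality, their conditional entropy given $Z$ is $O(1)$. Hence $C_B(m)$ is at least the sum of \eqref{piece} over $j$, less $O(1)$.

Divide by $m_BL$, pass to the limit along the sequence, and then let $\delta\to0$. The lower bound tends to
\[
(1-\epsilon)\frac2\pi\int_0^1\sqrt{1-t^2}\,dt-(1-\epsilon)^3\frac2{3\pi}\int_0^1(1-t^2)^{3/2}dt=\frac{1-\epsilon}2-\frac{(1-\epsilon)^3}8.
\]
Letting $\epsilon\to0$ gives $3/8$, which matches the upper bound. \qed

\end{document}
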